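\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ks}{\operatorname{kersize}^{\mathrm a}}
\newcommand{\co}{c_{\mathrm{opt}}^{\mathrm a}}
\newcommand{\SZK}{\mathsf{SZK}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\NP}{\mathsf{NP}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
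\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[The complexity of kernel sizes and optimal accuracy]{On the complexity of computing kernel sizes and the optimal accuracy of ill-posed inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The smallest average error that any decoder can achieve in an inverse problem lies within a factor of two of the average kernel size. We determine how hard it is to compute these two numbers from a program that simulates signals and measurements. For every pixelwise $\ell^s$ error with $s<\infty$, every finite moment and every fixed small accuracy, both tasks are equivalent to comparing the entropies of two samplable distributions. They are therefore complete for statistical zero knowledge ($\SZK$). In particular, accuracy limits have efficiently verifiable interactive proofs, and computing them is not $\NP$-hard unless the polynomial hierarchy collapses. Hardness persists for every non-degenerate pixelwise noise model, including Gaussian denoising, and every constant approximation factor. We also determine the limits of the equivalence in the black-box model. For the mean absolute error, accuracy $\eps$ takes $O(\eps^{-2})$ calls to the program for the kernel size, but $2^{\Theta(1/\eps)}$ calls for the optimal error. For an arbitrary metric, the number of calls for the kernel size is characterised by a factorisation norm of the distance matrix. As a by-product, Statistical Difference is in $\SZK$ for every constant gap, and a gap of order one over the logarithm of the input length is the exact threshold for relativising proofs.
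\end{abstract}

\maketitle

\section{Introduction}

Many tasks in imaging and the other sciences take the form
\begin{equation}\label{eq:ip}
\text{recover } x\in\mathcal M_1\subset\X \text{ from } y=F(x,e),
\end{equation}
where $F$ is a known forward map and $e$ is noise. When several signals explain the same measurement, every decoder makes errors. The smallest possible average error $\co$ is then a property of the problem alone. It tells us whether a better reconstruction method can help, or whether only better measurements can.

Burger and Roith \cite{BR} asked whether reconstruction errors can be quantified at all. Gottschling, Campodonico, Antun and Hansen \cite{GCAH} answered with the bounds
\begin{equation}\label{eq:two}
\tfrac12\ks\le\co\le\ks,
\end{equation}
where the average kernel size $\ks$ is the average distance between two signals with the same measurement. They left the computation of these quantities open. Subsequent work \cite{GIGS} computes the kernel size provided that one can draw many signals with a common measurement. However, drawing such signals amounts to solving \eqref{eq:ip}. What one usually has is a generative model for $x$ and a program for $F$, both of which run only forwards. This raises the following question.
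\begin{quote}
\emph{Given a program that simulates pairs $(x,y)$, how hard is it to compute the optimal reconstruction error?}
\end{quote}
We answer it as follows.
\begin{enumerate}[label=(\Roman*)]
\item \emph{Computing the optimal error is equivalent to comparing two entropies.} For pixelwise metrics and fixed accuracy, both $\co$ and $\ks$ are $\SZK$-complete (Theorem~\ref{thm:complete}). A randomised polynomial-time algorithm exists if and only if $\SZK=\BPP$.
\item \emph{The difficulty is present in every pixelwise noise model.} Even for Gaussian denoising, telling a nearly vanishing error from a large one would solve all of $\SZK$ (Theorem~\ref{thm:noise}).
\item \emph{At high accuracy the kernel size is exponentially cheaper than the optimal error.} For the mean absolute error, a reduction to entropies needs $O(\eps^{-2})$ calls to the program for $\ks$, and $2^{\Theta(1/\eps)}$ calls for $\co$ (Theorem~\ref{thm:accuracy}). The case of a single binary pixel settles a question on Statistical Difference that goes back to Sahai and Vadhan \cite{SV} (Corollary~\ref{cor:SD}).
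\item \emph{One norm decides for which metrics the kernel size reduces to entropies.} For every finite metric space, the number of calls is polynomially related to an approximate factorisation norm of the distance matrix (Theorem~\ref{thm:metric}).
\end{enumerate}

\begin{remark}[The mechanism]
The binary entropy is an analytic function that is not a polynomial. Its dilates and shifts therefore approximate every continuous function, and this gives the upper bounds. For the lower bounds we prove a converse. However an algorithm uses the program, the entropy of its output depends on each posterior only through a power series with summable coefficients, up to a negligible error. The kernel size is quadratic in the posterior, whereas the optimal error has a corner where the optimal decoder becomes set-valued. That corner causes the gap in (III).
\end{remark}

\section{Preliminaries}

\subsection{Generators, kernel sizes and optimality constants}

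The signal space $(\X,d)$ has diameter at most one. It is either a finite metric space or the space of images $[0,1]^N$ with
\[
d_s(x,x')=\Big(\frac1N\sum_{i=1}^N|x_i-x_i'|^s\Big)^{1/s},\qquad d_\infty(x,x')=\max_i|x_i-x_i'|.
\]
A \emph{generator of size $n$} is a map
\[
S\colon\{0,1\}^n\to\X\times\{0,1\}^n,\qquad S(r)=(x(r),y(r)),
\]
whose signals are written with $n$ bits. For images this means that $N\le n$ and that pixel values are multiples of $2^{-n}$. For finite $\X$ it means that $|\X|\le2^n$. The seed $r$ is uniform and contains both the latent variables and the noise.

Let $x,x'$ be independent draws from the posterior given $y$. For $1\le p<\infty$, the quantities of \cite{GCAH} are
\[
\ks(S,p)=\big(\EE\,d(x,x')^p\big)^{1/p},\qquad \co(S,p)=\min_\varphi\big(\EE\,d(x,\varphi(y))^p\big)^{1/p}.
\]
The minimum is over all maps $\varphi$ into $\X$, efficient or not. Set-valued decoders with the Hausdorff error give the same value, since a selector is never worse.

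For a quantity $Q$, let $\Gap_\eps(Q)$ be the following promise problem: given a Boolean circuit for $S$ and a rational $\lambda\in[0,1]$, decide whether $Q(S)\ge\lambda+\eps$ or $Q(S)\le\lambda$. This is the decision form of computing $Q$ to accuracy of order $\eps$. Finite-precision neural networks are special cases of circuits.

\subsection{Entropy and statistical zero knowledge}

We write $H$ for Shannon entropy in bits and $\TV$ for total variation distance. A circuit is identified with its output on a uniform input. The letters $c,C$ denote positive absolute constants. Complexity classes consist of promise problems, and reductions are polynomial-time many-one unless stated otherwise.

\emph{Entropy Difference} asks, for two circuits $U,V$, whether $H(U)-H(V)\ge1$ or $H(U)-H(V)\le-1$. \emph{Statistical Difference} $\mathrm{SD}^{\alpha,\beta}$ asks whether $\TV(U,V)\ge\alpha$ or $\TV(U,V)\le\beta$. The class $\SZK$ consists of the problems with statistical zero-knowledge proofs. It contains graph isomorphism, quadratic residuosity and lattice problems used in cryptography. We use only the following facts.

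\begin{theorem}[\cite{GV,SV}; see \cite{Vad} for a full account]\label{thm:known}\
\begin{enumerate}[label=(\roman*)]
\item A problem is in $\SZK$ if and only if it reduces to Entropy Difference. In particular, $\SZK$ is closed under complement.
\item $\mathrm{SD}^{\alpha,\beta}$ is $\SZK$-hard for all constants $0<\beta<\alpha<1$.
\item $\SZK\subset\mathsf{AM}\cap\mathsf{coAM}$. Hence no problem in $\SZK$ is $\NP$-hard unless the polynomial hierarchy collapses.
\end{enumerate}
\end{theorem}

The reduction to Entropy Difference uses the verifier and the simulator of the protocol only as subroutines, so it also holds relative to any oracle.

\section{Main results}

In \S\ref{ss:complete} we classify the problem at fixed accuracy. In \S\ref{ss:cost} we determine the dependence on the accuracy and on the metric. All proofs are in \S\ref{s:proofs}.

\subsection{The complexity of the optimal error}\label{ss:complete}

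\begin{theorem}[Completeness]\label{thm:complete}
Fix $s,p\in[1,\infty)$ and $0<\eps<1/4$, and equip $[0,1]^N$ with $d_s$, where $N$ is part of the input. Then $\Gap_\eps(\co(\cdot,p))$ and $\Gap_\eps(\ks(\cdot,p))$ are $\SZK$-complete. They remain so for noiseless inpainting, where $y$ consists of half of the pixels of $x$.
\end{theorem}

Suppose that $\co\ge\lambda+\eps$. The statement that no decoder has error at most $\lambda$ concerns all functions on an exponentially large set. By Theorem~\ref{thm:known}(iii), it nevertheless has a two-message interactive proof that can be checked in polynomial time. The same holds for the existence of a good decoder, even if no such decoder has a short description.

Our next result fixes the forward model and lets only the distribution of $x$ vary.

\begin{assumption}\label{a:noise}
The measurements are $y_i=F(x_i,e_i)$, with $e_i$ independent, identically distributed and independent of $x$. The laws $P_0$ and $P_1$ of $F(0,e_i)$ and $F(1,e_i)$ satisfy $0<\TV(P_0,P_1)<1$. The mutual information $I$ between a uniform bit and its measurement can be computed to accuracy $1/k$ in time polynomial in $k$.
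\end{assumption}

This covers additive and multiplicative Gaussian noise whenever $0<\TV(P_0,P_1)<1$, as well as Poisson noise and random erasures, with rational parameters. The optimal error for one uniform bit is $\varrho=\frac12(1-\TV(P_0,P_1))>0$.

\begin{theorem}[Hardness for every noise model]\label{thm:noise}
Fix a forward model satisfying Assumption~\ref{a:noise}, and fix $s\in[1,\infty]$, $p\in[1,\infty)$ and $0<\delta<\varrho/2$. Let $Q$ be $\co$ or $\ks$. Suppose that a randomised polynomial-time algorithm, given a circuit that samples $x\in\{0,1\}^N$, distinguishes $Q\le\delta$ from $Q\ge\varrho-\delta$. Then $\SZK=\BPP$.
\end{theorem}

Together, the two theorems show that crude and precise estimates are equally hard. An efficient constant-factor approximation of the kernel size for Gaussian denoising would give the optimal error of every generator to any fixed accuracy.

\subsection{Dependence on the accuracy and on the metric}\label{ss:cost}

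We now treat $S$ as a black box. A \emph{sampler of cost $T$} is a randomised procedure $U$ that evaluates $S$ on at most $T$ seeds and outputs a string $U^S$ of at most $Tn$ bits. It may choose the seeds adaptively and use unlimited computation.

\begin{definition}[Entropic cost]
Let $\cost_\eps(Q)$ be the least $T$ with the following property. For every $n$ and $\lambda\in[0,1]$ there are samplers $U,V$ of cost $T$ such that, for all generators $S$ of size $n$,
\begin{equation}\label{eq:sep}
H(U^S)-H(V^S)\ \begin{cases}\ge1&\text{if }Q(S)\ge\lambda+\eps,\\ \le-1&\text{if }Q(S)\le\lambda.\end{cases}
\end{equation}
\end{definition}

By the remark following Theorem~\ref{thm:known}, lower bounds on this cost apply, up to polynomial losses, to all black-box statistical zero-knowledge proofs.

\begin{theorem}[The cost of accuracy]\label{thm:accuracy}
Equip $[0,1]^N$ with $d_1$. For every $N\ge1$ and $0<\eps\le c$,
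\[
\cost_\eps\big(\ks(\cdot,1)\big)\le C\eps^{-2},\qquad 2^{c/\eps}\le\cost_\eps\big(\co(\cdot,1)\big)\le2^{C/\eps}.
\]
The upper bounds are attained by circuits that can be constructed in time polynomial in the bound and in the input length.
\end{theorem}

Let $\eps(\ell)$ be a polynomial-time computable function of the input length $\ell$. The problem $\mathrm{SD}_\eps$ asks, given circuits $U,V$ and a rational $\lambda$, whether $\TV(U,V)\ge\lambda+\eps$ or $\TV(U,V)\le\lambda$.

\begin{corollary}[Statistical Difference]\label{cor:SD}\
\begin{enumerate}[label=(\roman*)]
\item If $\eps(\ell)=\Omega(1/\log\ell)$, then $\mathrm{SD}_\eps\in\SZK$. In particular, $\mathrm{SD}^{\alpha,\beta}$ is $\SZK$-complete for all constants $0<\beta<\alpha<1$.
\item If $\eps(\ell)=o(1/\log\ell)$, then $\mathrm{SD}_\eps\notin\SZK$ relative to some oracle, which the input circuits may also query.
\end{enumerate}
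\end{corollary}

Since \eqref{eq:two} holds in general metric spaces, it is natural to ask for which metrics a reduction to entropies exists. For a symmetric matrix $W$ indexed by a finite set $\X$, define
\[
\nu_\eps(W)=\min\Big\{\sum_j|a_j|\ :\ \max_{x,x'}\Big|W(x,x')-\sum_ja_jf_j(x)f_j(x')\Big|\le\eps,\quad f_j\colon\X\to[-1,1]\Big\}.
\]

\begin{theorem}[The cost of a metric]\label{thm:metric}
For every finite metric space $(\X,d)$ of diameter at most one, every $p\in[1,\infty)$ and every $0<\eps<1$,
\[
\tfrac1{64}\,\nu_{8\eps}(d^p)\le\cost_\eps\big(\ks(\cdot,p)^p\big)\le C\eps^{-2}\big(1+\nu_{\eps/8}(d^p)\big)^2 .
\]
\end{theorem}

\section{Examples}

\subsection*{Example 1: Perceptual and patch-based metrics}
Let $d(x,x')=\|\Theta(x)-\Theta(x')\|_2$ for a feature map with $\|\Theta\|_2\le1/2$. Then $d^2$ is an inner product of bounded vectors, and Grothendieck's inequality \cite{Pis} gives $\nu_0(d^2)\le C$. The squared kernel size thus has cost $O(\eps^{-2})$ in every dimension. Next, suppose that $d^p$ is an average, over windows of fixed size, of one continuous function of the two patches, as for metrics built from structural similarity. Rounding the patches shows that $\nu_\eps(d^p)$, and hence the cost, is bounded independently of $N$.

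\subsection*{Example 2: The largest pixel error}
Take $\X=\{0,\frac12,1\}^N$ with $d_\infty$ and $p=1$. For non-empty sets $A,A'$ of pixels, the distance between $\frac12+\frac12 1_A$ and $\frac12-\frac12 1_{A'}$ is $\frac12$ if the sets are disjoint and $1$ otherwise. Razborov \cite{Raz} showed that any entrywise $\frac14$-approximation of the disjointness matrix by $\sum_ja_jf_j\otimes g_j$, with $|f_j|,|g_j|\le1$, has $\sum_j|a_j|\ge2^{\Omega(\sqrt N)}$. So the kernel size has cost $2^{\Omega(\sqrt N)}$ at accuracy $1/64$. The hard generators in \S\ref{ss:metricproof} have two seeds per measurement, in which case $\co(S,1)=\ks(S,1)$. Hence no black-box proof extends Theorem~\ref{thm:complete} to $s=\infty$, for either quantity.

\subsection*{Example 3: The worst-case error}
Let $y$ be constant, and let $x(r)\in\{0,1\}$ be the value of a formula that is false at $r=0$. The worst-case kernel size of \cite{GCAH} is $1$ if the formula is satisfiable and $0$ otherwise. It is therefore $\NP$-hard to approximate within any factor, unlike its average counterpart at fixed additive accuracy.

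\subsection*{Example 4: The factor two}
Let $\X$ consist of the points $1,\dots,k$, with $k\ge2$, and all assignments of a formula. Distinct points are at distance $\frac12$ if one of them is a satisfying assignment, and at distance $1$ otherwise. Let $x$ be uniform on $\{1,\dots,k\}$ and let $y$ be constant. Then $\co(S,1)$ is $\frac12$ if the formula is satisfiable and $1-1/k$ otherwise. When the metric is part of the input, any constant improvement on the factor two in \eqref{eq:two} is thus $\NP$-hard.

\section{Relation to previous work}

\textbf{Kernel sizes and their computation:} The framework and the bounds \eqref{eq:two} are taken from \cite{GCAH}. Finite-sample versions and applications to hallucinations appear in \cite{GIGS,IGHG,GGC}. These works use samples from feasible sets, which we do not assume.

\textbf{Hardness of reconstruction:} Barriers are known for training accurate networks \cite{CAH}, for inverting generative models \cite{KH} and for posterior sampling with diffusion models \cite{GJPPX}. They concern the production of a reconstruction, which appears to be harder than computing its optimal error. Near-optimal decoders for all generators would invert one-way permutations, while one-way permutations do not give hard problems in $\SZK$ by any black-box construction \cite{BDV}.

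\textbf{Statistical Difference:} Sahai and Vadhan \cite{SV} proved $\mathrm{SD}^{\alpha,\beta}\in\SZK$ for $\alpha^2>\beta$. Holenstein and Renner \cite{HR} showed that oblivious polarisation cannot pass this threshold. For inverse-polynomial gaps the problem is in $\mathsf{AM}\cap\mathsf{coAM}$ \cite{BBM}. The closest work is that of Berman, Degwekar, Rothblum and Vasudevan \cite{BDRV}. They placed triangular discrimination with inverse-polynomial gaps in $\SZK$ by isolating the quadratic term of an entropy. Triangular discrimination is an affine function of the kernel size of one binary pixel, and our polynomial upper bounds for kernel sizes use their idea. To our knowledge, membership in $\SZK$ for $\alpha^2\le\beta<\alpha$ had remained open, and the lower bounds of \S\ref{ss:cost} are new.

\textbf{Tools:} Lemma~\ref{lem:dense} is a form of the universal approximation theorem \cite{LLPS}. Theorem~\ref{thm:noise} combines flattening by repetition \cite{GV} with random coding and soft covering \cite{HV}. Moment matching for the absolute value comes from functional estimation \cite{LNS,CL}. Approximate factorisation norms and their duals are standard in communication complexity \cite{LS}.

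\section{Discussion and Outlook}

Unless $\SZK=\BPP$, no efficient method quantifies the optimal error for all generative models, even roughly. Some extra access, such as the feasible-set samples of \cite{GIGS}, or some extra structure is therefore necessary. On the other hand, a claimed accuracy limit can always be verified interactively.

Our results have three limitations. The hardness is worst-case over generators and says nothing about a particular trained model. The reduction in Theorem~\ref{thm:complete} has constants that grow quickly with $1/\eps$, so it is not a practical algorithm. Finally, the lower bounds of \S\ref{ss:cost} are black-box; removing the oracle from Corollary~\ref{cor:SD}(ii) for inverse-polynomial gaps would prove $\mathsf P\ne\NP$. It remains open to find the exact cost of $\co$ for all pairs $(s,p)$, and to identify realistic classes of generators for which the optimal error is easy to compute.

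\section{Proofs}\label{s:proofs}

\subsection{From posterior means to entropies}

The entropy of a random sign with mean $u\in[-1,1]$ is
\begin{equation}\label{eq:h}
h(u)=1-\sum_{k=2,4,\dots}\gamma_ku^k,\qquad \gamma_k=\frac1{k(k-1)\ln2},\qquad\sum_{k=2,4,\dots}\gamma_k=1 .
\end{equation}
In particular,
\begin{equation}\label{eq:quad}
\big|u^2-2\ln2\cdot t^{-2}(1-h(tu))\big|\le t^2\qquad(0<t\le1).
\end{equation}
A \emph{probe} consists of a random string $\omega$ of fixed length, independent of the seed, and a function $f(x,\omega)\in[-1,1]$. Let $b$ be a sign with conditional mean $f(x,\omega)$, drawn with fresh randomness. The \emph{value} of the probe is
\begin{equation}\label{eq:probe}
\HH(f):=\EE\,h\big(\EE[f(x,\omega)\mid y,\omega]\big)=H(y,\omega,b)-H(y,\omega)\in[0,1].
\end{equation}

\begin{lemma}\label{lem:reduce}
Let $0\le Q\le1$ and $0<\eps<1$. Suppose that probes $f_1,\dots,f_J$, with strings of at most $Ln$ bits, satisfy
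\[
\Big|Q-a_0-\sum_{j=1}^Ja_j\HH(f_j)\Big|\le\eps/4
\]
for all generators of size $n$. Then for each $\lambda\in[0,1]$ there are samplers of cost at most $C(L+1)(J+1)(1+\sum_{j\ge1}|a_j|)/\eps$ that satisfy \eqref{eq:sep}.
\end{lemma}

\begin{proof}
Put $\Lambda=4(J+2)/\eps$. Choose integers $m_j$ within $1$ of $\Lambda a_j$ for $j\ge1$, and $m_0$ within $1$ of $\Lambda(a_0-\lambda-\eps/2)$. Then $D=m_0+\sum_jm_j\HH(f_j)$ differs from $\Lambda(Q-\lambda-\eps/2)$ by at most $\Lambda\eps/4+J+1=\Lambda\eps/2-1$. So $D\ge1$ and $D\le-1$ in the two cases of \eqref{eq:sep}.

By \eqref{eq:probe}, $D$ is an integer combination of the entropies of a fair bit and of variables that each need one evaluation of $S$. Let $U$ concatenate independent copies of those with positive coefficients, with multiplicity, and let $V$ do the same for the negative ones. Then $H(U^S)-H(V^S)=D$. The cost bound follows since $|a_0|\le2+\sum_{j\ge1}|a_j|$.
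\end{proof}

If the probes are efficiently computable and take dyadic values, this construction gives circuits for $U$ and $V$. A uniform pixel index cannot always be drawn exactly from fair bits. However, changing the law of $\omega$ by $\eta$ in total variation changes $\HH(f)$ by at most $\eta$, and $\eta$ can be made exponentially small. We leave room for this error whenever circuits are claimed.

\subsection{Proof of Theorem~\ref{thm:complete}}

\begin{lemma}\label{lem:dense}
Let $\mathcal A$ be a finite set. The functions $\pi\mapsto h(\sum_a\pi(a)g(a))$, with $g\colon\mathcal A\to[-1,1]$ dyadic-valued, span a dense subspace of the continuous functions on the probability simplex over $\mathcal A$.
\end{lemma}

\begin{proof}
Let a finite signed measure on the simplex annihilate these functions. By continuity it does so for all $g\colon\mathcal A\to[-1,1]$. Replace $g$ by $tg$ and expand in $t$ using \eqref{eq:h}. The measure then annihilates $(\sum_a\pi(a)g(a))^k$ for every even $k\ge0$. Comparing coefficients in $g$, it annihilates all monomials in $\pi$ of even degree. Multiplication by $\sum_a\pi(a)=1$ gives the odd degrees. The measure vanishes by Stone--Weierstrass, and Hahn--Banach concludes the proof.
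\end{proof}

Next we remove the dimension. Let $\omega=(i_1,\dots,i_\ell)$ be independent uniform pixels, and write $x_\omega=(x_{i_1},\dots,x_{i_\ell})$. Let $S_\ell$ be the problem of recovering $x_\omega$, rounded to multiples of $1/\ell$, from $(y,\omega)$. Its metric is $d_s$ on $[0,1]^\ell$.

\begin{lemma}\label{lem:pixels}
Fix $s,p\in[1,\infty)$. As $\ell\to\infty$, we have $\co(S_\ell,p)\to\co(S,p)$ and $\ks(S_\ell,p)\to\ks(S,p)$, uniformly in $N$ and $S$.
\end{lemma}

\begin{proof}
Rounding changes both quantities by at most $2/\ell$, so we ignore it. For fixed $x,z\in[0,1]^N$, the variable $d_s(x_\omega,z_\omega)^s\in[0,1]$ has mean $d_s(x,z)^s$ and variance at most $1/\ell$. Hence, for each $t\ge0$ and with $0^0=1$,
\[
\delta_\ell(t):=\sup_{N,x,z}\EE_\omega\big|d_s(x_\omega,z_\omega)^t-d_s(x,z)^t\big|\longrightarrow0 .
\]
Taking $t=p$ proves the claim for the kernel size. Restricting a decoder to the pixels $\omega$ gives $\co(S_\ell,p)^p\le\co(S,p)^p+\delta_\ell(p)$.

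Conversely, let $\psi(y,\omega)\in[0,1]^\ell$ be an optimal decoder for $S_\ell$. Define $z=z(y)\in[0,1]^N$ by
\[
z_i=\frac1\ell\sum_{j=1}^\ell\EE_\omega[\psi_j(y,\omega)\mid i_j=i].
\]
Fix $x$ and $y$. Put $D=d_s(x,z)$, $R=\EE_\omega d_s(x_\omega,\psi(y,\omega))$ and $w_i=\sgn(x_i-z_i)|x_i-z_i|^{s-1}$. By the definition of $z$ and H\"older's inequality,
\begin{align*}
D^s&=\frac1N\sum_iw_i(x_i-z_i)=\EE_\omega\frac1\ell\sum_jw_{i_j}\big(x_{i_j}-\psi_j(y,\omega)\big)\\
&\le\EE_\omega\big[d_s(x_\omega,z_\omega)^{s-1}d_s(x_\omega,\psi(y,\omega))\big]\le D^{s-1}R+\delta_\ell(s-1).
\end{align*}
If $D>R$, then $(D-R)^s\le D^{s-1}(D-R)\le\delta_\ell(s-1)$. So $D\le R+\delta_\ell(s-1)^{1/s}$ in all cases. Taking $L^p$ norms and using Jensen's inequality gives $\co(S,p)\le\co(S_\ell,p)+\delta_\ell(s-1)^{1/s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
\emph{Membership.} Let $Q$ be either quantity. By Lemma~\ref{lem:pixels}, fix $\ell$ such that $|Q(S_\ell)^p-Q(S)^p|\le\eps^p/10$ for all $S$. Let $\mathcal A=\{0,1/\ell,\dots,1\}^\ell$, and let $\pi_{y,\omega}$ be the posterior law on $\mathcal A$ of the rounded $x_\omega$. Then $Q(S_\ell)^p=\EE\,\Phi(\pi_{y,\omega})$, where
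\[
\Phi(\pi)=\min_{z\in[0,1]^\ell}\sum_a\pi(a)d_s(a,z)^p\quad\text{or}\quad\Phi(\pi)=\sum_{a,a'}\pi(a)\pi(a')d_s(a,a')^p .
\]
Both functions are continuous. Approximate $\Phi$ to within $\eps^p/10$ by Lemma~\ref{lem:dense}. This expresses $Q(S)^p$, up to $\eps^p/5$, as a finite linear combination of probe values. The coefficients and the functions $g$ depend only on $s,p,\eps$. Since $(\lambda+\eps)^p\ge\lambda^p+\eps^p$, Lemma~\ref{lem:reduce} with threshold $\lambda^p$ and gap $\eps^p$ reduces $\Gap_\eps(Q)$ to Entropy Difference. All real numbers involved are needed only to a fixed precision.

\emph{Hardness.} Let $(U_0,U_1)$ be an instance of $\mathrm{SD}^{1-\delta,\delta}$ with outputs of length $N/2$. Draw a uniform bit $b$ and $y\sim U_b$, and put $x=(b,\dots,b,y)\in\{0,1\}^N$. If $\TV(U_0,U_1)\ge1-\delta$, then $x$ can be recovered with probability at least $1-\delta$. So $Q\le2\delta^{1/p}$ by \eqref{eq:two}. If $\TV(U_0,U_1)\le\delta$, then the optimal error for $s=p=1$ is at least $(1-\delta)/4$. Hence $Q\ge(1-\delta)/4$, by monotonicity in $s,p$ and \eqref{eq:two}. For small $\delta$ the two ranges are more than $\eps$ apart, and Theorem~\ref{thm:known}(i) and (ii) give hardness.
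\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}

\begin{proof}
Let $Z\colon\{0,1\}^n\to\{0,1\}^n$ be a circuit and let $1\le k\le n$. We show how to distinguish $H(Z)\le k-1$ from $H(Z)\ge k+1$. Doing so for all $k$ estimates entropies to within $2$. Applied to five independent copies of each circuit, this solves Entropy Difference.

Fix a small $\eta>0$ and let $t=Kn^2$, where $K$ is a large constant depending on $\eta$ and the noise. Since $I>0$, we can compute $N=O(tn)$ with $|NI-tk|\le t/4$. Let $\mathbf Z$ consist of $t$ independent copies of $Z$, with probability mass function $w$. Draw a uniformly random affine map $g\colon\mathbb F_2^{tn}\to\mathbb F_2^N$; its values are uniform and pairwise independent. We give the algorithm the circuit $x=g(\mathbf Z)$.

Put $R=(P_0+P_1)/2$ and $L(x,y)=\prod_i\frac{dP_{x_i}}{dR}(y_i)$. The variable $-\log_2w(\mathbf Z)$ has mean $tH(Z)$ and variance at most $tn^2$. Averaged over $g$, the image $x$ is uniform. So $\log_2L(x,y)$ has mean $NI$, and its variance is at most $2N$ because $v(\log_2v)^2\le2$ on $[0,2]$. By Chebyshev's inequality, both variables are within $t/4$ of their means with probability at least $1-\eta$. Call this event typical.

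\emph{Case $H(Z)\le k-1$.} On the typical event, $z=\mathbf Z$ satisfies
\[
w(z)\ge2^{-tk+3t/4}\quad\text{and}\quad L(g(z),y)\ge2^{tk-t/2}.
\]
Decode to $g(z)$ for any $z$ that passes both tests. At most $2^{tk-3t/4}$ strings pass the first. For $z\ne\mathbf Z$, the image $g(z)$ is uniform and independent of $y$, so $\EE L(g(z),y)=1$. By Markov's inequality, such a $z$ passes the second test with probability at most $2^{-tk+t/2}$. Therefore
\[
\EE_g(\co)^p\le\eta+2^{-t/4}.
\]

\emph{Case $H(Z)\ge k+1$.} On the typical event, $w(\mathbf Z)L(x,y)\le2^{-t/4}$. Fix a pixel $i$. For given $g$, the joint density of $(x_i=b,\,y)$ with respect to $R^{\otimes N}$ is
\[
A_b(y)=\sum_zw(z)L(g(z),y)1_{\{g(z)_i=b\}},\qquad \EE_gA_b(y)=\frac12\frac{dP_b}{dR}(y_i)\le1 .
\]
Write $A_b=A_b'+A_b''$, where $A_b'$ collects the terms that are at most $2^{-t/4}$. Pairwise independence gives $\operatorname{Var}_gA_b'(y)\le2^{-t/4}\EE_gA_b'(y)\le2^{-t/4}$. Moreover, $\sum_b\int\EE_gA_b''\,dR^{\otimes N}\le\eta$. Thus
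\[
\sum_b\EE_g\int|A_b-\EE_gA_b|\,dR^{\otimes N}\le2\eta+2^{1-t/8}.
\]
The optimal absolute error at pixel $i$ is $\int\min(A_0,A_1)\,dR^{\otimes N}$. The same expression with $\EE_gA_b$ in place of $A_b$ equals $\varrho$. Averaging over $i$, the optimal error for $s=p=1$ is within $2\eta+2^{1-t/8}$ of $\varrho$ in the mean over $g$. This error is a lower bound for $Q$.

Take $\eta$ small and $K$ large. By Markov's inequality and \eqref{eq:two}, with probability at least $0.9$ over $g$ we have $Q\le\delta$ in the first case and $Q\ge\varrho-\delta$ in the second.
\end{proof}

\subsection{A general lower bound for the entropic cost}

Let $\phi(v)=v\ln v$. For $v\ge0$,
\begin{equation}\label{eq:phi}
\phi(v)=\int_0^\infty\big(e^{-tv}-1+v(1-e^{-t})\big)\frac{dt}{t^2},
\end{equation}
since both sides vanish at $0$ and $1$ and have second derivative $1/v$.

Let $B$ be a power of two and let $M=2^n/B$. Given rows $\xi_1,\dots,\xi_M\in\X^B$ and a bijection $\sigma\colon\{0,1\}^n\to\{1,\dots,M\}\times\{1,\dots,B\}$, define
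\begin{equation}\label{eq:table}
S(r)=(\xi_{y,j},\,y)\quad\text{when }\sigma(r)=(y,j).
\end{equation}
The posterior given $y$ is the empirical law of row $y$. If $Q$ is the $p$th power of $\co$ or $\ks$, then $Q(S)=M^{-1}\sum_yq(\xi_y)$ for a function $q\colon\X^B\to[0,1]$.

\begin{proposition}\label{prop:lower}
Let $\Gamma_0,\Gamma_1$ be finitely supported laws of a row $\xi\in\X^B$, with expectations $\EE_0,\EE_1$, such that $\EE_1q-\EE_0q\ge2\eps$. Suppose that for all $a\ge0$ and $b_1,\dots,b_B\colon\X\to[0,\infty)$,
\begin{equation}\label{eq:Delta}
\Big|(\EE_1-\EE_0)\,\phi\Big(a+\sum_jb_j(\xi_j)\Big)\Big|\le\Delta\sum_j\EE_0b_j(\xi_j).
\end{equation}
If samplers of cost $T$ satisfy \eqref{eq:sep} for $\lambda=\EE_0q+\eps/2$, and $2^n\ge CBT^3n/\eps^2$, then $T\Delta\ge1/4$.
\end{proposition}

\begin{proof}
In \eqref{eq:table}, take $\sigma$ uniformly random and the rows independent, all with law $\Gamma_0$ or all with law $\Gamma_1$. We write $\EE_0,\EE_1$ for these two averages as well. Entropies are always taken for fixed $S$.

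\emph{Step 1: collisions are negligible.} We may assume that the sampler $U$ never repeats a seed. Condition on the rows, on the randomness of $U$ and on the values of $\sigma$ at earlier queries. The next value of $\sigma$ is uniform on at least $2^{n-1}$ pairs, so it lies in a given row with probability at most $2/M$. Hence, whatever the rows are, a given row is visited with probability at most $2T/M$, and some row is visited twice with probability at most $T^2/M$.

Let $\tilde U$ follow $U$, but stop and output a special symbol as soon as it sees the same $y$ twice. Suppose that this has probability $\delta_S$ for a given $S$. There are at most $2^{Tn+1}$ outputs, so Fano's inequality gives
\[
|H(U^S)-H(\tilde U^S)|\le2\sqrt{\delta_S}+(Tn+1)\delta_S .
\]
The average of the right side is at most $\eta:=2T/\sqrt M+(Tn+1)T^2/M$.

\emph{Step 2: one row at a time.} Fix $\sigma$ and all rows except row $y$. For each output $z$,
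\[
\mathbb P(\tilde U^S=z)=a_z+\sum_{j=1}^Bb_{z,j}(\xi_{y,j}).
\]
Here $a_z$ is the probability of output $z$ with no visit to row $y$, and $b_{z,j}$ is the probability of output $z$ with the first visit at position $j$. The latter depends on the row only through $\xi_{y,j}$, because a second visit stops the sampler whatever signal it returns. The sum $\sum_{z,j}b_{z,j}(\xi_{y,j})$ is the probability of visiting row $y$, and it does not depend on $\xi_y$.

Now change the law of row $y$ from $\Gamma_0$ to $\Gamma_1$. Sum \eqref{eq:Delta} over $z$, and average over $\sigma$ and the other rows. The expected entropy of $\tilde U^S$ changes by at most $2T\Delta/(M\ln2)$, whichever laws the other rows have. Changing all $M$ rows in turn and using Step 1,
\[
|(\EE_1-\EE_0)H(U^S)|\le3T\Delta+2\eta .
\]
The same bound holds for $V$.

\emph{Step 3: conclusion.} By Chebyshev's inequality, $Q(S)\le\lambda$ under $\Gamma_0$ and $Q(S)\ge\lambda+\eps$ under $\Gamma_1$, each except with probability $1/(M\eps^2)$. All entropies are at most $Tn+1$, so \eqref{eq:sep} gives
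\[
2-\frac{2(Tn+2)}{M\eps^2}\le(\EE_1-\EE_0)\big(H(U^S)-H(V^S)\big)\le6T\Delta+4\eta .
\]
For large $C$ the error terms total at most $1/2$, and the claim follows.
\end{proof}

Since the cost must work for every $n$, the proposition yields $\cost_\eps(Q)\ge1/(4\Delta)$.

\subsection{Proofs of Theorem~\ref{thm:accuracy} and Corollary~\ref{cor:SD}}

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
\emph{Upper bounds.} Let $\omega=(i,\tau)$, where $i$ is a uniform pixel and $\tau$ is a uniform odd multiple of $2^{-n-1}$ in $[0,1]$. Put $f(x,\omega)=\sgn(x_i-\tau)$ and $u=\EE[f\mid y,\omega]$. For images on the grid, $d_1(x,x')$ is the probability that $f(x,\omega)\ne f(x',\omega)$. A pixelwise posterior median $z$ is an optimal decoder and can be chosen on the grid. For each $\omega$, the sign $f(z,\omega)$ is a most likely value of $f(x,\omega)$. Hence
\begin{equation}\label{eq:u}
\ks(S,1)=\tfrac12(1-\EE u^2),\qquad\co(S,1)=\tfrac12(1-\EE|u|).
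\end{equation}
Also $\HH(tf)=\EE h(tu)$ for $0\le t\le1$. The bound for the kernel size follows from \eqref{eq:quad}, with a dyadic $t$ such that $\eps/16\le t^2\le\eps/4$, and Lemma~\ref{lem:reduce}.

For the optimal error, let $m\ge2$ be a power of two. Truncate the Chebyshev series
\[
|u|=\frac2\pi+\frac4\pi\sum_{j\ge1}\frac{(-1)^{j+1}}{4j^2-1}T_{2j}(u)
\]
at degree $m$. This gives an even polynomial within $1/m$ of $|u|$ on $[-1,1]$. Its non-constant coefficients have absolute sum at most $3^m$, by the recurrence for the $T_k$.

Let $t_j=j/(2m)$ for $0\le j\le2m$, and let $\sum_kL_{jk}t^k$ be the Lagrange basis polynomials for these nodes. Then
\[
\sum_{j,k}|L_{jk}|\le\sum_j\frac{2^{2m}(2m)^{2m}}{j!\,(2m-j)!}\le(4e)^{2m}.
\]
Put $\theta=2^{-10}$. By \eqref{eq:h}, the function $t\mapsto1-h(\theta tu)$ is within $\theta^{2m}$ of its Taylor polynomial of degree $2m$ on $[0,1]$. Interpolation reproduces that polynomial exactly. So for even $2\le k\le m$,
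\[
\Big|u^k-\frac1{\gamma_k\theta^k}\sum_jL_{jk}\big(1-h(\theta t_ju)\big)\Big|\le m^2(16e^2\theta)^m\le m^26^{-m}.
\]
Thus $|u|$ is within $1/m+m^22^{-m}$ of a function $a+\sum_{j=0}^{2m}a_jh(\theta t_ju)$ with explicit coefficients and $\sum_j|a_j|\le2^{Cm}$. Choose $m=O(1/\eps)$ so that this error is at most $\eps/4$, and apply \eqref{eq:u} and Lemma~\ref{lem:reduce}.

\emph{Lower bound.} By Bernstein's theorem, polynomials of degree $m$ cannot approximate $|u|$ on $[-\frac12,\frac12]$ better than to order $1/m$. In dual form (see \cite[Lemma 1]{CL}), there are symmetric probability measures $\Pi_0,\Pi_1$ on $[-\frac12,\frac12]$ with equal moments up to order $m$ and
\[
\int|u|\,d\Pi_0-\int|u|\,d\Pi_1\ge c_0/m,
\]
where $c_0>0$ is absolute. Take $m=\lfloor c_0/(6\eps)\rfloor\ge1$, and let $B$ be the least power of two with $B\ge\eps^{-2}$.

Identify the constant images $0$ and $1$ with the signs $-1$ and $+1$. Under $\Gamma_i$, draw $u\sim\Pi_i$ and then $B$ independent signs with mean $u$. Here $q(\xi)=\frac12(1-|\bar\xi|)$, where $\bar\xi$ is the mean of the row, and $\EE|\bar\xi-u|\le B^{-1/2}$. Hence $\EE_1q-\EE_0q\ge c_0/(2m)-\eps\ge2\eps$.

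To verify \eqref{eq:Delta}, put $X=a+\sum_jb_j(\xi_j)$ and $\bar b=\frac12\sum_j(b_j(1)+b_j(-1))=\sum_j\EE_0b_j(\xi_j)$. The function $\EE[\phi(X)\mid u]=\sum_kr_ku^k$ is a polynomial. We claim that
\begin{equation}\label{eq:wiener}
\sum_{k\ge2}|r_k|\le\sqrt2\,\bar b .
\end{equation}
For $t>0$, write $\EE[1-e^{-tb_j(\xi_j)}\mid u]=v_j+uw_j$. Then $|w_j|\le v_j\le1$, $\sum_jv_j\le t\bar b$, and
\[
\EE[e^{-tX}\mid u]=e^{-ta}\prod_j(1-v_j-uw_j).
\]
The coefficients of degree at least two in this polynomial have absolute sum at most
\[
\sum_{|J|\ge2}\ \prod_{j\in J}v_j\prod_{j\notin J}(1-v_j)\le\min\{1,\,t^2\bar b^2/2\},
\]
because the left side is the probability of at least two successes in independent trials with success probabilities $v_j$. The remaining terms of \eqref{eq:phi} contribute only affine functions of $u$. Extracting a coefficient is a finite linear combination of evaluations, so it commutes with the integral. Integrating the last bound against $t^{-2}dt$ proves \eqref{eq:wiener}.

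The $k$th moments of $\Pi_0$ and $\Pi_1$ agree for $k\le m$ and differ by at most $2^{-k}$ otherwise. So \eqref{eq:Delta} holds with $\Delta=2^{-m}$. Proposition~\ref{prop:lower} gives
\begin{equation}\label{eq:final}
T\ge2^{m-2}\qquad\text{whenever}\quad2^n\ge CT^3n/\eps^4,
\end{equation}
which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:SD}]
(i) Given circuits $U_0,U_1$, let $x$ be a uniform bit and let $y\sim U_x$. Then $\TV(U_0,U_1)=1-2\co(S,1)$. Since $2^{C/\eps}$ is polynomial in $\ell$, Theorem~\ref{thm:accuracy} gives a reduction to Entropy Difference. Hardness is Theorem~\ref{thm:known}(ii).

(ii) Put $\eps_n=\max\{1/n,\sup_{\ell\ge n}\eps(\ell)\}$, so that $\eps_n\log n\to0$. The oracle will be a sequence of generators $S_n$ of size $n$ with one binary pixel. The two oracle circuits that output $(y,x)$ and $(y,1-x)$ from $S_n$ are at distance $1-2\co(S_n,1)$. Consider the threshold used for \eqref{eq:final} with gap $\eps_n$. The two cases of \eqref{eq:sep} correspond to distances separated by $2\eps_n$. Hence, with a suitable rational threshold of $O(\log n)$ bits, they give opposite answers to one instance of $\mathrm{SD}_\eps$, whose length is at least $n$ and polynomial in $n$.

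Enumerate the polynomial-time oracle machines that might reduce $\mathrm{SD}_\eps$ to Entropy Difference for oracle circuits. For each machine in turn, take a large $n$ for which $S_n$ is not yet fixed. Fix all other generators that the machine or its output circuits can query on the instance above. Running the machine and then one of its two output circuits is a sampler for $S_n$ of cost polynomial in $n$. Since $2^{c/\eps_n}$ is superpolynomial, \eqref{eq:final} provides an $S_n$ that satisfies the promise and on which the reduction fails. Fix this $S_n$ and continue. Relative to the resulting oracle no reduction exists, so $\mathrm{SD}_\eps\notin\SZK$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:metric}}\label{ss:metricproof}

We use Grothendieck's theorem in the following form \cite{Pis}. If a real matrix $G$ satisfies $|f^{\mathsf T}Gg|\le K\|f\|_\infty\|g\|_\infty$ for all $f,g$, then there are probability vectors $\zeta_1,\zeta_2$ with $|f^{\mathsf T}Gg|\le2K\|f\|_{L^2(\zeta_1)}\|g\|_{L^2(\zeta_2)}$ for all $f,g$.

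\begin{proof}[Proof of Theorem~\ref{thm:metric}]
Put $W=d^p$.

\emph{Upper bound.} Take an optimal representation for $\nu=\nu_{\eps/8}(W)$. By Carath\'eodory's theorem it needs at most $|\X|^2+1$ terms, so an index $j$ has $O(n)$ bits. Conditional independence gives
\[
\Big|\ks(S,p)^p-\sum_ja_j\,\EE\big(\EE[f_j(x)\mid y]^2\big)\Big|\le\eps/8 .
\]
Apply \eqref{eq:quad} with $t^2=\eps/(8+8\nu)$. The terms with $a_j>0$ combine into one probe: draw $\omega=j$ with probability proportional to $a_j$, and use the function $tf_j(x)$. The negative terms combine in the same way. The total error is at most $\eps/4$, and the two coefficients have absolute sum at most $2\nu/t^2$. Lemma~\ref{lem:reduce} gives the bound.

\emph{Lower bound.} Let $\nu=\nu_{8\eps}(W)$, which we may assume positive. In the space of symmetric matrices, let $\mathcal K$ be the convex hull of the matrices $\pm ff^{\mathsf T}$ with $\|f\|_\infty\le1$, and let $\mathcal B$ be the entrywise unit ball. By minimality of $\nu$, the matrix $W$ is not an interior point of $\nu\mathcal K+8\eps\mathcal B$. A supporting functional gives a symmetric $\Psi$ with $\sum_{x,x'}|\Psi(x,x')|=1$ and
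\[
1\ge\langle W,\Psi\rangle\ge\nu\theta+8\eps,\qquad\theta:=\max_{\|f\|_\infty\le1}|f^{\mathsf T}\Psi f| .
\]
Let $G=\Psi-\diag(\Psi\mathbf1)$. For $\|f\|_\infty,\|g\|_\infty\le1$, polarisation gives $|f^{\mathsf T}\Psi g|\le2\theta$. Since $f^{\mathsf T}Gg=f^{\mathsf T}\Psi g-(fg)^{\mathsf T}\Psi\mathbf1$, we get $|f^{\mathsf T}Gg|\le4\theta$. With $\zeta=(\zeta_1+\zeta_2)/2$ from Grothendieck's theorem,
\[
|f^{\mathsf T}Gg|\le8\theta\big(\|f\|_{L^2(\zeta)}^2+\|g\|_{L^2(\zeta)}^2\big)\qquad\text{for all }f,g .
\]

Take $B=2$. With $\Psi_\pm$ the entrywise positive and negative parts of $\Psi$, define probability laws on $\X^2$ by
\[
\Gamma_1=\tfrac12\big(\Psi_++\diag(\Psi_-\mathbf1+\zeta)\big),\qquad\Gamma_0=\tfrac12\big(\Psi_-+\diag(\Psi_+\mathbf1+\zeta)\big).
\]
All four marginals equal one law $\mu\ge\zeta/2$, and $\Gamma_1-\Gamma_0=G/2$. Here $q(\xi)=\frac12W(\xi_1,\xi_2)$. As $W$ vanishes on the diagonal, $\EE_1q-\EE_0q=\frac14\langle W,\Psi\rangle\ge2\eps$.

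To verify \eqref{eq:Delta}, put $v_j=1-e^{-tb_j}$ and use \eqref{eq:phi}. Terms that depend on only one of $\xi_1,\xi_2$ cancel, because the marginals agree. The left side of \eqref{eq:Delta} is therefore at most
\[
\int_0^\infty\tfrac12|v_1^{\mathsf T}Gv_2|\,\frac{dt}{t^2}\le8\theta\sum_{j=1}^2\EE_\mu\int_0^\infty\min\{1,t^2b_j^2\}\,\frac{dt}{t^2}=16\theta\sum_{j=1}^2\EE_\mu b_j .
\]
So $\Delta=16/\nu$ is admissible, and Proposition~\ref{prop:lower} shows that the cost is at least $\nu/64$.
\end{proof}

\end{document}
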